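# Footprints of runs in probabilistic regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run of a probabilistic regular graph leaves a *footprint*, the subgraph formed by the arcs it traverses. We study properties of footprints written in monadic second-order logic, on graphs with rational probabilities and possibly infinite in-degree. For any finite number of independent runs, it is decidable whether such a property holds almost surely, and its probability can be computed to any precision. This probability may be transcendental. Comparing it with $1/2$ is undecidable, already for one run and one fixed first-order property. If formulae can also tell which arcs are traversed at least twice, then qualitative and approximate verification both become undecidable, on a fixed graph.

## 1 Introduction

A run of a system is usually specified as a word, namely the sequence of labels that it meets. The word records the order of events, but it forgets the identity of states. In an infinite system it does not tell how many distinct faulty states were reached, whether the explored region contains a cycle, or whether two runs passed through a common state. These questions concern the part of the state graph that the runs use.

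Regular graphs are a natural setting for such questions. They are generated by deterministic graph grammars, they include the configuration graphs of pushdown automata, and their monadic second-order (MSO) theory is decidable [8]. Bertrand and Morvan [3] turned them into Markov chains by giving probabilities to arc labels, and argued that grammars are well suited to structural properties. They showed that qualitative PCTL is decidable, that the probability of an until formula can be approximated, and that nested quantitative PCTL is undecidable. Their positive results assume finite degree, and they leave infinite in-degree as future work.

For probabilistic pushdown automata, much richer properties of runs can be checked. These include $\omega$-regular properties [7, 10, 11], visibly pushdown properties [19], and a fragment of an operator precedence logic [15]. All of them are properties of the word. For random structures, Niwiński, Parys and Skrzypczak [14] proved that the probability that a random tree satisfies an MSO formula is a computable algebraic number. Their trees come from finite-state branching processes. The subgraph explored by a run is not of this kind, because a run may re-enter a region arbitrarily often. Probabilists study this subgraph under the name *trace*, with regard to recurrence [1] and cut times [12]. We know of no earlier work on its algorithmic verification. We call it the *footprint*, since "trace" has another meaning in verification.

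In this paper we ask which MSO properties of footprints can be verified on a probabilistic regular graph. We prove that all of them can be checked qualitatively and approximately, for any finite number of independent runs, with infinite in-degree allowed. The qualitative operators can be nested, with vertices as parameters, which gives a decidable extension of both MSO and qualitative PCTL. We then prove that the exact problem is undecidable. In contrast with PCTL, this needs no nesting: the property only asks whether a red vertex is visited and whether exactly one green vertex is visited. Finally, we prove that both positive results fail as soon as the logic can distinguish one traversal of an arc from two.

## 2 Probabilistic regular graphs and footprints

### 2.1 Probabilistic graph grammars

We use the model of [3]. An *HR-grammar* assigns to each non-terminal $A$ a finite hypergraph $H_A$, made of labelled terminal arcs, vertex colours and non-terminal hyperarcs. It has one *input* vertex for each position of $A$, and the inputs are distinct. The axiom has no input. We assume that the vertices of each non-terminal hyperarc are distinct, which is obtained by recording equalities in the non-terminals.

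Let $\Gamma$ be the set of non-terminal hyperarcs occurring in the rules. The *derivation tree* consists of the words $\gamma_1\cdots\gamma_n$ in which $\gamma_1$ occurs in the rule of the axiom and $\gamma_{i+1}$ occurs in the rule of the label of $\gamma_i$. Each node carries a copy of the corresponding hypergraph. The generated graph $G$ is the union of the terminal parts of these copies, where the $i$-th input of the copy at $x\gamma$ is glued to the $i$-th vertex of $\gamma$ in the copy at $x$.

**Definition 2.1.** A *PHR-grammar* is an HR-grammar together with a positive rational probability for each arc label, such that the probabilities of the arcs leaving any vertex of $G$ sum to $1$.

Thus $G$ is a Markov chain. Its out-degrees are bounded, and its in-degrees may be infinite.

Each vertex has a unique occurrence $(x,p)$ in which $p$ is not an input. We call it the *home* of the vertex. The arcs leaving $(x,p)$ are produced in the subtree at $x$, so up to translation they depend only on $p$ and the non-terminal at $x$. They can be listed by expanding this non-terminal until their probabilities sum to $1$.

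Every vertex and every arc is therefore coded by a node and one of finitely many symbols. Incidence, labels and colours are MSO-definable in the tree $\Gamma^*$, by following the gluings towards the root. We call a relation on vertices *regular* if its code is MSO-definable in $\Gamma^*$.

We use Rabin's theorem in the following form [16, 17]. The MSO theory of $\Gamma^*$ is decidable, and every MSO formula can be effectively translated into a nondeterministic parity tree automaton. In particular, a regular set of vertices is recognised by a finite automaton reading homes. Adding the states of this automaton to the non-terminals marks the set with a new colour.

### 2.2 Footprints and MSO

Our MSO formulae quantify over vertices, arcs and sets of these, and may assert that a set is finite. By the coding above, they translate into MSO formulae over $\Gamma^*$.

**Definition 2.2.** The *footprint* of a finite or infinite path is the set of arcs that it traverses. Let $\varphi(X_1,\dots,X_k)$ be an MSO formula and let $\bar v=(v_1,\dots,v_k)$ be vertices. We write $\mathbb P_{\bar v}(\varphi)$ for the probability that $\varphi$ holds in $G$ when $X_1,\dots,X_k$ are the footprints of independent runs from $v_1,\dots,v_k$.

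The proofs below show that this event is measurable up to a null set. Typical properties are "the footprint contains no cycle", "the footprint separates the red vertices from the green ones", and "the two runs share only finitely many vertices".

**Example 2.3.** Consider the fair random walk on $\mathbb N$, started at $1$ and absorbed at $0$. It is generated by a grammar with one recursive rule. Almost surely it visits exactly the vertices $0,\dots,M$ for some $M$, and $\mathbb P(M\ge n)=1/n$. The MSO property "the number of visited vertices is even" therefore has probability
$$\sum_{j\ge1}\Big(\frac1{2j-1}-\frac1{2j}\Big)=\ln 2 .$$
This number is transcendental. Hence footprint probabilities cannot be described by the finite polynomial systems of [3, 10, 14].

### 2.3 Connection with pushdown automata

A *pushdown chain* has configurations $(x,q)\in\Gamma^*\times Q$, where $\Gamma$ and $Q$ are finite. The *height* of $(x,q)$ is $|x|$. Its *head* is $(\gamma,q)$, where the *top letter* $\gamma$ is the last letter of $x$, or $\bot$ if $x$ is empty. Each head has finitely many rules, with positive rational probabilities summing to $1$. A rule sets the state and either pushes a letter, pops a letter (not at $\bot$), or keeps the node.

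The arcs of the chain are the pairs $(x,\delta)$ such that rule $\delta$ applies at node $x$. The *cone* of $x$ is $x\Gamma^*$. The chain is *transient* if, from every configuration, the height tends to infinity almost surely.

Let $[h{\downarrow}q]$ be the probability that a run from a configuration with head $h$ leaves the cone of its initial node, and first does so in state $q$. These numbers form the least non-negative solution of a computable polynomial system [10]. They are thus algebraic, and one can compute with them exactly.

**Lemma 2.4.** *From a PHR-grammar one can construct a transient pushdown chain with the following property. The run of $G$ from a vertex and the run of the chain from its home can be coupled so that, almost surely, the first footprint is the image of the second under a fixed, effectively MSO-definable map.*

*Proof.* At a home $(x,p)$, let the chain choose an outgoing arc of $G$ with its probability. It then pushes down to a copy containing the target of this arc, and pops along the gluings until it reaches the home of the target. Heads that play no role get a loop. An arc of $G$ is traversed exactly when the rule choosing it is applied at the home of its source. We also add a fresh letter $\#$, on which the chain pushes $\#$ forever.

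It remains to ensure transience. For a top letter $\gamma$, let $S_\gamma(q,q')$ be the probability that a run from $(x,q)$ next visits the node $x$ in state $q'$, without leaving its cone meanwhile. This substochastic matrix is computed from the numbers $[h{\downarrow}q]$. Call $(\gamma,q)$ a *trap* if $q$ belongs to a set of states on which $S_\gamma$ is stochastic and irreducible. This is decidable.

A run whose height does not tend to infinity eventually stays in the cone of a node that it visits infinitely often. Its states at this node follow the finite chain $S_\gamma$ forever, so it almost surely meets a trap. A run from a configuration whose head is a trap almost surely returns to it infinitely often, and hence traverses every arc reachable from it.

Replace the rules of each trap by a single rule pushing $\#$, and couple the two chains until the first trap. The new chain is transient. Almost surely, the old footprint is obtained from the new one by deleting the rules that push $\#$ and, if a trap was met, adding all old arcs reachable from it. This map is MSO-definable. ∎

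**Lemma 2.5.** *In a pushdown chain, the relation "$X$ is the footprint of a finite path from $c$ to $c'$" is effectively MSO-definable.*

*Proof.* We require that $X$ be finite, that $c'$ be reachable from $c$ within $X$, and that any two arcs of $X$, possibly equal, lie on a common path from $c$ to $c'$ within $X$. These conditions are necessary and MSO-definable. When they hold, reachability within $X$ is a total preorder on the arcs of $X$. List the arcs in increasing order, and join $c$, the successive arcs and $c'$ by paths within $X$. The resulting path has footprint $X$. ∎

## 3 Verification of footprints

In Sections 3.1 to 3.3 we work in the transient chain of Lemma 2.4. We repeatedly use Lévy's zero-one law: if $(\mathcal F_n)$ is a filtration and $E$ is measurable with respect to its limit, then $\mathbb P(E\mid\mathcal F_n)\to\mathbf 1_E$ almost surely.

### 3.1 Levelwise decomposition of runs

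#### 3.1.1 Preliminaries and notation

We start from the decomposition of runs along their minima, due to Esparza, Kučera and Mayr [10]. For $n$ at least the initial height, let $t_n$ be the first time from which the height is always at least $n$. Let $x_n$ and $h_n$ be the node and the head at time $t_n$. The nodes $x_n$ lie on an infinite branch, the *limit branch* of the run. The path up to time $t_n$ is the *history at level $n$*. The path between $t_n$ and $t_{n+1}$ is the *$n$-th segment*.

Let $e(h)=1-\sum_q[h{\downarrow}q]$, and call $h$ *live* if $e(h)>0$. For live $h$, let $\mathbb P_h$ be the law of a run from head $h$ conditioned to stay in its initial cone. Under $\mathbb P_h$, nodes and heights are measured from the root of that cone.

Let $\pi$ be a path ending with a push to height $n$, with final head $h$, and let $p(\pi)$ be the product of its probabilities. It is the history at level $n$ exactly when the run starts with $\pi$ and then stays in the cone reached. This event has probability $p(\pi)e(h)$. Consequently, given the history at level $n$, the rest of the run has law $\mathbb P_{h_n}$. In particular, $(h_n)$ is a finite Markov chain on the live heads.

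We call its transition graph the *head graph*. It is computable by pushdown reachability. A path $h_0h_1h_2\cdots$ of this graph *spells* the word formed by the top letters of $h_1,h_2,\dots$. We compute a number $\ell$ such that, from every live head, some segment of length at most $\ell$ has positive probability.

For a set $D$ of pairs (node, symbol), put $D|_x=\{(y,a):(xy,a)\in D\}$. The *depth* of a finite such set is the maximal length of its nodes, and is $0$ for the empty set.

#### 3.1.2 Overhangs

The segments do not have disjoint footprints. Before time $t_n$, the run may already have explored part of the cone of $x_n$. The *overhang* $O_n$ is the footprint of the history at level $n$, restricted to $x_n$ by the operation just defined. The next lemma is the key estimate.

**Lemma 3.1.** *From every configuration, $\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P(\operatorname{depth}O_n>M)=0$.*

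*Proof.* Let $B_{n,J}$ be the event that $x_n$ is visited before time $t_{n-J}$. Outside $B_{n,J}$, the depth of $O_n$ is at most $t_n-t_{n-J}$. For fixed $J$, the law of this difference is a mixture of finitely many laws that do not depend on $n$. So it suffices to prove
$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P(B_{n,J})=0. \tag{1}$$

Almost surely $(h_n)$ enters a bottom strongly connected component of the head graph. Condition on the history at the first level where this happens. There are countably many such histories, and each visits finitely many nodes. By dominated convergence, it suffices to prove (1) under $\mathbb P_h$, for $h$ in a bottom component $C$.

*Case 1: all infinite paths from $h$ spell the same word.* If a cycle through $h$ spells $w$, then the limit branch is almost surely $w^\omega$. Extend it periodically to a line $(x_n)_{n\in\mathbb Z}$, and let the rules act on the resulting left-infinite stacks. Then $\mathbb P_h$ is the law of a run from $x_0$, conditioned on an event of probability $e(h)$.

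On $B_{n,J}$, the run visits $x_n$, later visits $x_{n-J}$, and has height tending to $+\infty$. The strong Markov property at the first visit to $x_n$ gives
$$\mathbb P_h(B_{n,J})\le \frac1{e(h)}\max_{q\in Q}\ \Pr\nolimits_{(x_n,q)}\big(\text{visit }x_{n-J}\text{ and height}\to+\infty\big).$$
The right-hand side depends on $n$ only modulo $|w|$. It tends to $0$ as $J\to\infty$, because a sequence tending to $+\infty$ is bounded below.

*Case 2: two infinite paths from $h$ spell different words.* By strong connectivity, the same holds from every head of $C$. So, for some $d$, the probability of spelling any given word of length $d$ is bounded away from $1$. Hence there are constants $K$ and $\alpha<1$ such that
$$\mathbb P_{h'}(x_j=y)\le K\alpha^j\qquad\text{for all }h'\in C,\ j\ge0,\ y\in\Gamma^j. \tag{2}$$

Let $N_j$ be the number of nodes of height $j$ visited by the first segment. We claim that $\mathbb E_{h'}N_j=O(\kappa^j)$ for every $\kappa>1$.

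Call *excursion* a path from the push of a letter to its matching pop. Its *kind* consists of the head just after the push and the state just after the pop. Given the moves of a segment or excursion at its own node, and the kinds of its maximal sub-excursions, these sub-excursions are independent. Their laws depend only on their kinds. Their number has finite expectation, because in a transient chain each node receives a finite expected number of visits.

Nested excursions thus form a Galton–Watson process with finitely many types and finite means, as in the transformation of [6]. It dies out almost surely from every type, since excursions are finite. The mean matrix of such a process has spectral radius at most $1$ [13, Chapter II]. For $j\ge2$, $N_j$ is at most the size of generation $j$. This proves the claim.

On $B_{n,J}$, some segment $i<n-J$ visits $x_n$. Condition on the history at level $i+1$, and apply (2) to each node of height $n$ visited by segment $i$. Summing over $j=n-i$, we get
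$$\mathbb P_h(B_{n,J})\le\sum_{j>J}K\alpha^{j-1}\max_{h'\in C}\mathbb E_{h'}N_j .$$
Choosing $\kappa<1/\alpha$ yields (1). ∎

#### 3.1.3 Cuts

We now consider $k$ independent runs. A *decoration* is a subset of $\Gamma^*\times\Lambda$. The finite alphabet $\Lambda$ contains a copy of each rule for each run, and symbols for coding vertices. Fix initial configurations $c_1,\dots,c_k$ and a finite decoration $Z$, which will code the initial vertices and the parameters. For paths $\pi=(\pi_1,\dots,\pi_k)$, let $D_\pi$ be the union of $Z$ and their footprints, each tagged with its index.

A *site* consists of a non-empty set $I\subseteq\{1,\dots,k\}$, live heads $(h_i)_{i\in I}$ with a common top letter, and a finite decoration $O$. A pair of heads is *cohesive* if any two paths of equal length in the head graph, one from each head, spell the same word. This is decidable by reachability in the square of the head graph.

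A site is a *checkpoint* if $\operatorname{depth}O\le\ell$ and $(h_i,h_j)$ is cohesive for all distinct $i,j\in I$. There are finitely many checkpoints, and they can be listed.

**Definition 3.2.** A *cut* is a tuple $\pi$ of finite paths from $c_1,\dots,c_k$ satisfying two conditions.

- The final nodes are pairwise equal or incomparable in the prefix order.
- For each final node $y$, the final heads of the paths ending at $y$, together with $D_\pi|_y$, form a checkpoint $s_y$.

**Lemma 3.3.** *Almost surely, the $k$ histories at level $n$ form a cut for infinitely many $n$.*

*Proof.* Let $\mathcal F_n$ be generated by the histories at level $n$, and let $D_n$ be their decoration. Superscripts indicate the run. The nodes $x_n^i$ have the same length, so the first condition holds.

Suppose that $x_n^i=x_n^j$ and that $(h_n^i,h_n^j)$ is not cohesive. Then, given $\mathcal F_n$, the two limit branches differ with probability at least some positive constant. By Lévy's law, two runs with the same limit branch almost surely have cohesive heads at all large levels. Runs with different limit branches eventually have different nodes.

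It remains to show that $d_n=\max_i\operatorname{depth}(D_n|_{x_n^i})$ is at most $\ell$ infinitely often. For large $n$, the cone of $x_n^i$ avoids $Z$. It also avoids the whole footprint of any run with a different limit branch. So almost surely $d_n=\max_i\operatorname{depth}O_n^i$ for large $n$, and Lemma 3.1 gives $\lim_M\limsup_n\mathbb P(d_n>M)=0$. Since
$$\mathbb P(d_n>M\text{ for all large }n)\le\liminf_n\mathbb P(d_n>M),$$
there is almost surely some $M$ such that $d_n\le M$ infinitely often.

Suppose that $d_n\le M$. With conditional probability at least some $\eta_M>0$, the next $M+1$ segments of every run have length at most $\ell$. In that case $d_{n+M+1}\le\ell$. Indeed, $D_n$ does not meet the cones at level $n+M+1$, and the new segments stay at heights at most $n+M+\ell$.

Apply Lévy's law, for each $N$, to the event that $d_m\le\ell$ for some $m\ge N$. All these events hold almost surely. ∎

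### 3.2 Qualitative model checking

Let $\varphi(X_1,\dots,X_k,\bar z)$ be an MSO formula whose additional free variables $\bar z$ denote vertices. By Lemma 2.4 and Rabin's theorem, we can construct a parity tree automaton $\mathcal A$ with the following property. Almost surely, $\varphi$ holds if and only if $\mathcal A$ accepts the decoration formed by the code $Z$ of $(\bar v,\bar z)$ and the $k$ footprints in the pushdown chain. The automaton does not depend on $(\bar v,\bar z)$.

The *type* of a decoration is the set of states from which $\mathcal A$ accepts it. Replacing subtrees at incomparable nodes by subtrees of the same types preserves acceptance.

A *context* is a decoration with the cone of some node $y\ne\varepsilon$ removed. Its type is the set of triples $(r,m,r')$ for which $\mathcal A$ has a run on the context that has $r$ at the root, has $r'$ at $y$, has maximal priority $m$ on the path between them, and is accepting on all branches avoiding $y$. Both kinds of types range over finite sets and are MSO-definable.

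An infinite concatenation of contexts is accepted from $r$ exactly when one can choose matching triples, starting from $r$, whose priorities satisfy the parity condition. So, for each type $\theta$, the sequences of context types that yield $\theta$ form an effectively $\omega$-regular language.

For a checkpoint $s=(I,(h_i),O)$, take independent runs with laws $\mathbb P_{h_i}$, for $i\in I$. Let $D_s$ be the union of $O$ and their tagged footprints. Let $\Theta(s)$ be the set of types that $D_s$ takes with positive probability.

**Lemma 3.4.** *The set $\Theta(s)$ is computable.*

*Proof.* By cohesion, the runs have a common node $x_n$ at every level. Let $s_n$ be the site formed by their heads at level $n$ and by the restriction to $x_n$ of $O$ and their histories. Given these histories, the part of $D_s$ outside the cone of $x_n$ is determined. The process inside the cone is a fresh copy of the process started from $s_n$.

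Almost surely $s_n$ is a checkpoint for infinitely many $n$. To see this, apply Lemma 3.3 to the runs in $I$, started at a node with the right top letter and with $Z$ the translate of $O$. Then condition on the event, of positive probability, that they all stay in its cone.

At each level $n\ge1$ where $s_n$ is a checkpoint, toss an independent fair coin to decide whether to retain the level. Let $0=n_0<n_1<\cdots$ be the retained levels, and let $C_j$ be the context of $D_s$ between $x_{n_{j-1}}$ and $x_{n_j}$. Then $D_s=C_1C_2\cdots$, and the pairs $(\text{type of }C_j,\ s_{n_j})$ form a finite homogeneous Markov chain.

Because of the coins, a transition may skip any number of checkpoints. So the transition from a checkpoint $(I,(h_i),O)$ to a checkpoint $(I,(h'_i),O')$, with context type $\tau$, has positive probability exactly when the following holds. There are a node $y\ne\varepsilon$ and paths $\pi_i$, for $i\in I$, such that:

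- $\pi_i$ starts at the root with head $h_i$, stays in its cone, and ends with a push into $y$ with head $h_i'$;
- the union $D$ of $O$ and the tagged footprints of the $\pi_i$ satisfies $D|_y=O'$;
- the context obtained from $D$ by removing the cone of $y$ has type $\tau$.

By Lemma 2.5 this is an MSO sentence, so the transition graph of the finite chain is computable. Whether an $\omega$-regular property has positive probability in a finite Markov chain depends only on this graph, and is decidable from it [9]. We apply this to the language of each type $\theta$. ∎

For a cut $\pi$, let $E_\pi$ be the event that each run $i$ starts with $\pi_i$ and then stays in the cone of the final node of $\pi_i$. It has positive probability. Given $E_\pi$, the final decoration agrees with $D_\pi$ outside the final cones. Inside these cones it consists of independent copies of the $D_{s_y}$.

An *outcome* of $\pi$ is a choice of a type in $\Theta(s_y)$ for each final node $y$. It is *accepting* if $\mathcal A$ accepts $D_\pi$ once the final cones are replaced by subtrees of the chosen types. As there are finitely many checkpoints and types, there is a constant $\eta>0$ such that
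$$\text{given }E_\pi,\text{ some outcome occurs almost surely, and each outcome has probability at least }\eta. \tag{3}$$

**Theorem 3.5.** *Let $G$ be generated by a PHR-grammar, and let $\varphi(X_1,\dots,X_k,\bar z)$ be an MSO formula in which $\bar z$ are vertex variables. The relations*
$$\{(\bar v,\bar z):\mathbb P_{\bar v}(\varphi)>0\}\qquad\text{and}\qquad\{(\bar v,\bar z):\mathbb P_{\bar v}(\varphi)=1\}$$
*are effectively regular, hence decidable. This remains true if $\varphi$ uses regular relations as atoms.*

*Proof.* We claim that $\mathbb P_{\bar v}(\varphi)>0$ if and only if some cut has an accepting outcome. Sufficiency follows from (3). Conversely, by Lemma 3.3 the countably many events $E_\pi$ cover almost all tuples of runs. If $\varphi$ has positive probability, then it has positive probability given some $E_\pi$. By (3), this cut has an accepting outcome.

The existence of such a cut is an MSO property of $(\bar v,\bar z)$. Using Lemma 2.5, the formula guesses the final configurations and the footprints of the $\pi_i$. It checks Definition 3.2 against the finite list of checkpoints. It then guesses a decoration that agrees with $D_\pi$ outside the final cones, has a type in $\Theta(s_y)$ at each final node $y$, and is accepted by $\mathcal A$. The sets $\Theta(s)$ are given by Lemma 3.4.

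For probability $1$, apply this to $\neg\varphi$ and take the complement. Regular atoms cause no difficulty, since only the translation of $\varphi$ into $\Gamma^*$ was used. ∎

**Corollary 3.6.** *Extend MSO with the operators $\mathbb P_{\bar v}(\varphi)>0$ and $\mathbb P_{\bar v}(\varphi)=1$, which bind $X_1,\dots,X_k$ and require all other free variables of $\varphi$ to be vertex variables. With arbitrary nesting of these operators, model checking on PHR-grammars is decidable. The set defined by a formula with one free vertex variable can be effectively marked by a new colour.*

*Proof.* Eliminate the operators from the inside out by Theorem 3.5, and apply Rabin's theorem. ∎

This logic contains qualitative PCTL. The next operator is first-order, and positive probability for an until formula is a reachability property. The formula $V_1\,\mathbf U\,V_2$ has probability $1$ from $v$ exactly when two conditions hold: no path from $v$ through $V_1\setminus V_2$ reaches a vertex outside $V_1\cup V_2$, and the footprint almost surely meets $V_2$. So Corollary 3.6 also extends the colouring theorem of [3, Section 3.2] to infinite in-degree.

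**Remark 3.7.** Some restriction on parameters is needed. On the binary tree, MSO with an almost-sure quantifier over branches and arbitrary set parameters is undecidable [2, 5].

### 3.3 Probability computation

**Theorem 3.8.** *Given a PHR-grammar, an MSO formula $\varphi(X_1,\dots,X_k)$, vertices $\bar v$ and a rational $\lambda>0$, one can compute rationals $\rho_1\le\mathbb P_{\bar v}(\varphi)\le\rho_2$ with $\rho_2-\rho_1\le\lambda$.*

*Proof.* Call a cut *decisive* if its outcomes are all accepting or all rejecting. By Lemma 3.4 and Rabin's theorem, we can decide whether a tuple of paths is a decisive cut, and of which sort.

We only consider levels above the initial heights. If the histories at level $n$ form a cut that is not decisive, then (3) gives $\eta\le\mathbb P(\varphi\mid\mathcal F_n)\le1-\eta$. By Lévy's law, this almost surely happens at only finitely many levels. So, by Lemma 3.3, there is almost surely a first level at which the histories form a decisive cut.

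A history determines the histories at all lower levels. We can therefore enumerate the tuples $\pi$ of histories at a common level that form a decisive cut and do so at no lower level. The events $E_\pi$ are disjoint, and their probabilities sum to $1$. Each probability is a computable algebraic number $\prod_i p(\pi_i)e(h_i)$, where $h_i$ is the final head of $\pi_i$. On each $E_\pi$, the truth value of $\varphi$ is almost surely constant and known.

Stop when the enumerated mass exceeds $1-\lambda/2$. The accepting mass found so far is then a lower bound for $\mathbb P_{\bar v}(\varphi)$, with error less than $\lambda/2$. Rounding gives $\rho_1$ and $\rho_2$. ∎

### 3.4 Undecidability of quantitative model checking

We reduce from the halting problem for two-counter machines started with empty counters. Transitions increment a counter, decrement it, or test it for zero. We may assume that a halting computation has at least two transitions and ends with a special halting transition.

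A computation with transitions $\tau_1,\dots,\tau_m$ is written as a word $u=u_1\cdots u_m$, where
$$u_t=\tau_t\,a_1^{c_{t,1}}a_2^{c_{t,2}}$$
and $c_{t,1},c_{t,2}$ are the counter values before $\tau_t$. Let $L$ be the regular language of all words of this shape with $m\ge2$ in which the initial configuration, the succession of control states, the zero tests and the final transition are correct.

For $u\in L$, $t<m$ and $i\in\{1,2\}$, define two sets of positions, which we call *partners*.

- $A_{t,i}$ contains the positions of $a_i$ in $u_t$, and the position of $\tau_t$ if it increments counter $i$.
- $B_{t,i}$ contains the positions of $a_i$ in $u_{t+1}$, and the position of $\tau_t$ if it decrements counter $i$.

The word $u$ is a halting computation if and only if all partners have equal sizes.

We express these equalities by disequalities, one for each position. A similar device is used by Boiret, Piórkowski and Schmude [4] for register automata. Writing $S'$ for the partner of $S$, put
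$$f(u,j)=\prod_{S\ni j}\big(\,|\{j'\in S:j'<j\}|-|S'|\,\big)^2 ,$$
where $S$ ranges over the sets $A_{t,i}$ and $B_{t,i}$ that contain $j$. The factors coming from $S$ are all non-zero exactly when $|S'|\notin\{0,\dots,|S|-1\}$, that is, when $|S'|\ge|S|$. Hence
$$u\in L\text{ is a halting computation}\iff f(u,j)>0\text{ for every position }j. \tag{4}$$

**Lemma 3.9.** *One can construct an integer $K$ and a probabilistic finite automaton with rational probabilities such that, for $u\in L$ of length $n$ and $b\in\{0,1\}^n$, the word $(u,b)$ over the product alphabet is accepted with probability*
$$\frac12+\frac1{2K^{n+1}}\sum_{j=1}^n b_j\,f(u,j).$$

*Proof.* The sets form four families, according to the letter $A$ or $B$ and the counter. The sets within a family are disjoint. A family contributes to $f(u,j)$ a factor $1-\chi+(r-r')^2$. Here $\chi$ indicates whether $j$ lies in a set of the family, $r$ counts the earlier elements of this set, and $r'$ is the size of its partner. We take $r=r'=0$ when $\chi=0$.

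Each of $b_j,\chi,r,r'$ counts the positions satisfying some MSO formula with parameter $j$. Expanding the product shows that $\sum_jb_jf(u,j)$ is an integer combination of functions that count tuples of positions satisfying an MSO formula. Each such function is the number of accepting paths of a finite automaton, which guesses the tuple, stores its current guess in its state, and checks the formula deterministically. Taking disjoint unions, we write the sum as $F_+-F_-$, where $F_\pm$ counts the accepting paths of an automaton $\mathcal B_\pm$.

We finish in the manner of Turakainen [18]. Let $K$ be the total number of states of $\mathcal B_+$ and $\mathcal B_-$. Give probability $1/K$ to each initial state and each transition, and send the remaining probability to a sink. At the end of the word, accept with probability $1$ in final states of $\mathcal B_+$, with probability $0$ in final states of $\mathcal B_-$, and with probability $1/2$ elsewhere. ∎

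**Theorem 3.10.** *Let $\varphi_0(X)$ be the first-order property "$X$ meets a red vertex if and only if $X$ meets exactly one green vertex". Given a PHR-grammar and a vertex $v$, the problem whether $\mathbb P_v(\varphi_0)>1/2$ is $\Sigma^0_1$-complete, and the problem whether $\mathbb P_v(\varphi_0)=1/2$ is undecidable. Both statements hold already for graphs of finite degree.*

*Proof.* Membership in $\Sigma_1^0$ follows from Theorem 3.8. For hardness, let $L_+$ (respectively $L_-$) be the regular set of words $(u,b)$ with $u\in L$ in which $b$ has an even (respectively odd) number of zeros. Let $1/\beta$ be one more than the size of the product alphabet.

For each sign $\sigma$ we build a pushdown chain $\mathcal M_\sigma$. At its root, it moves to an absorbing vertex with probability $1/2$, and otherwise plays a *round*.

In a round, it repeatedly either pushes a letter or stops, each choice having probability $\beta$. Meanwhile its control state simulates the automaton of Lemma 3.9 and a deterministic automaton for $L_\sigma$. Suppose that it stops on the word $w$. If $w\in L_\sigma$ and the probabilistic automaton accepts, the chain visits a green configuration $g_w$, which depends only on $w$. In all cases it then empties the stack and returns to the root.

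A round visits at most one green vertex. For $w=(u,b)\in L_\sigma$ of length $n$, it visits $g_w$ with probability
$$y_w=\frac{\beta^{n+1}}2+\sum_{j=1}^n b_j\,\delta_{u,j},\qquad\text{where }\ \delta_{u,j}=\frac{\beta^{n+1}}{2K^{n+1}}\,f(u,j)\ \ge 0 .$$
This is an affine function of $b$, and $n\ge2$. So, for each $u$, its sums over the two parity classes of $b$ are equal. It follows that $Y=\sum_{w\in L_\sigma}y_w$ does not depend on $\sigma$.

Exactly $r$ rounds are played with probability $2^{-r-1}$. A set of green vertices of total weight $t$ is therefore avoided with probability $\sum_r2^{-r-1}(1-t)^r=1/(1+t)$. Thus $g_w$ is visited, and is the only green vertex visited, with probability $\psi(y_w)$, where
$$\psi(y)=\frac1{1+Y-y}-\frac1{1+Y}.$$
All derivatives of $\psi$ of order at least $1$ are positive on $[0,1)$.

Let $P_\sigma=\sum_{w\in L_\sigma}\psi(y_w)$ be the probability that $\mathcal M_\sigma$ visits exactly one green vertex. Both series converge, so we may group the terms of their difference by $u$. The group of a word $u$ of length $n$ is an iterated finite difference of $\psi$:
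$$\sum_{b\in\{0,1\}^n}(-1)^{n-\sum_jb_j}\,\psi(y_{(u,b)})=\int_0^{\delta_{u,1}}\!\!\cdots\int_0^{\delta_{u,n}}\psi^{(n)}\Big(\frac{\beta^{n+1}}2+t_1+\dots+t_n\Big)\,dt_n\cdots dt_1 .$$
The argument of $\psi^{(n)}$ lies between $0$ and $y_{(u,1^n)}<1$. So the integral is non-negative, and it is positive exactly when all the $\delta_{u,j}$ are positive. By (4), $P_+\ge P_-$, with strict inequality if and only if the machine halts.

Finally, let $v$ lead to the roots of $\mathcal M_+$ and $\mathcal M_-$ with probability $1/2$ each, and colour the root of $\mathcal M_+$ red. This is the configuration graph of a probabilistic pushdown automaton. It has finite degree and is effectively generated by a PHR-grammar [3, Section 2.5]. We have
$$\mathbb P_v(\varphi_0)=\tfrac12P_++\tfrac12(1-P_-).$$
This exceeds $1/2$ if the machine halts, and equals $1/2$ otherwise. ∎

### 3.5 Arcs traversed twice

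Lemma 2.5 relies on the freedom to repeat arcs. We show that the positive results do not survive when a formula can forbid repetitions.

Let $G_0$ have vertex set $\mathbb N\times\{0,\dots,4\}$. We call the first coordinate the *column* and the second the *lane*, and lanes are indicated by colours. From each vertex, the run moves one column to the right with probability $1/2$. It moves one column to the left with probability $1/4$, looping in column $0$. It moves to each other vertex of its column with probability $1/16$. This graph is generated by a PHR-grammar with one recursive rule.

**Theorem 3.11.** *Consider a run of $G_0$ from $(0,0)$. Let $X$ be its footprint and $X^{(2)}$ the set of arcs that it traverses at least twice. From a two-counter machine one can compute an MSO formula $\varphi(X,X^{(2)})$ whose probability is $1$ if the machine halts and $0$ otherwise. Hence, for such formulae, qualitative model checking is undecidable, and no algorithm approximates the probability with error less than $1/2$.*

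*Proof.* Suppose that a word $u\in L$ is written on an interval of columns not containing $0$. To each pair $(t,i)$ assign one of the lanes $1,\dots,4$, according to $i$ and the parity of $t$. Let $R_{t,i}$ be the part of this lane lying in the columns of $u_tu_{t+1}$. These regions are pairwise disjoint.

The formula $\varphi$ states that some word $u\in L$ can be so written that, for each region $R_{t,i}$:

- the arcs of $X$ entering it are exactly those from lane $0$ in the columns of $A_{t,i}$;
- the arcs of $X$ leaving it are exactly those to lane $0$ in the columns of $B_{t,i}$;
- none of these arcs belongs to $X^{(2)}$.

This is expressible in MSO.

The run starts outside the regions, and its column almost surely tends to infinity. So it enters each region as many times as it leaves it. If $\varphi$ holds, then all partners have equal sizes, and the machine halts.

Conversely, let $u$ be a halting computation, and fix bijections between partners. When the run first reaches column $m-1$, the columns from $m$ on are untouched. Write $u$ on these columns, starting at $m$.

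The run may now move to lane $0$ and treat the matched pairs one by one. For each pair, it walks along lane $0$, enters the region at the first position of the pair, walks inside the region to the second position, and returns to lane $0$. It may then walk along lane $0$ to column $m+|u|$, and never go to the left of that column again.

This behaviour makes $\varphi$ true. Its conditional probability is at least a positive constant independent of $m$. By Lévy's law, $\varphi$ holds almost surely. ∎

## 4 Conclusion

On a probabilistic regular graph, MSO applies to the subgraphs explored by random runs as well as to the graph itself. Probabilities of footprint properties are computable reals, and can be compared exactly with $0$ and $1$. They cannot in general be compared with $1/2$. The positive results depend on forgetting multiplicities, since they fail once a second traversal of an arc is visible.

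Our algorithms go through the full MSO theory of the tree, and we have not tried to bound their complexity. It would be useful to do so for specific properties, such as the disjointness of two runs. We also leave open whether Corollary 3.6 remains true when the footprint bound by an outer operator may occur as a parameter of an inner one.
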